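\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\def\P{\mathbf{P}}
\def\E{\mathbf{E}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The delay--distortion trade-off for remote estimation over a large collision channel with local communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors that share a collision channel can improve a remote estimate by first talking to their neighbors, at the price of delay. We consider $n$ sensors with i.i.d.\ observations, a channel of capacity $k=\lfloor\alpha n\rfloor$, and a fusion center that estimates undelivered measurements by zero. The observation density is symmetric, positive and continuous, with finite fourth moment. For every graph and number of rounds such that no sensor can hear from more than $n^{2/3-\varepsilon}$ sensors, we determine, up to a factor $1+o(1)$, the least excess squared error of any scheme over centralized top-$k$ selection. It is the value of a convex program in the neighborhood sizes, and it is attained with each sensor disclosing one bit of its measurement to the others. For neighborhoods of equal size $m$, communication gives no leading-order improvement until $m$ is of order $\sqrt{n/\log n}$. Past an explicit critical size the excess is asymptotic to $\gamma n/m$, with $\gamma$ explicit, and a rank rule attains it without knowing the distribution. The exponent $2/3$ cannot be increased: beyond it, tori and random graphs with asymptotically equal neighborhood sizes have optimal errors of different orders.
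\end{abstract}

\section{Introduction}

A wireless network that can deliver only a fraction of its measurements should deliver the most informative ones. Sensors can find out which these are by exchanging messages with their neighbors, but every round of messages delays the estimate. The designer needs to know how much accuracy a given delay can buy.

Zhang, Vasconcelos, Cui and Mitra \cite{zvcm} introduced a model for this question, in which $n$ sensors report over a channel that loses all packets when more than $k$ are sent. They proved that the mean-squared error of a common threshold is quasi-convex, and compared its minimum numerically with the centralized scheme that sends the $k$ largest magnitudes. They then proposed consensus and quantile schemes that use a local communication graph. As future work, they suggested charging for delay and removing all knowledge of the distribution. Their results do not say what is achievable after a finite number of rounds.

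We answer this for large systems with $k$ proportional to $n$ and neighborhoods of size at most $n^{2/3-\varepsilon}$. The mechanism is simple. Without communication, the number of transmissions fluctuates on the scale $\sqrt n$, and order $\sqrt{n\log n}$ slots must be left idle to make collisions rare. With communication, a sensor can raise its threshold when its neighborhood is busy. This damps the fluctuation, but it makes the thresholds unequal, so that some smaller measurements displace larger ones. We show that the best compromise between these two effects is asymptotically optimal among all schemes.

\subsection{Related Literature}

Threshold strategies for the collision channel go back to Vasconcelos and Martins \cite{vm17}, and the centralized benchmark to observation-driven scheduling \cite{vm20}. The closest sequel to \cite{zvcm} that we know is by Zhang and Vasconcelos \cite{zv24}, who accelerate quantile estimation and bound the iterations needed to identify the top $k$ exactly. Round complexities of selection are also known for general networks \cite{klw} and for uniform gossip \cite{hms}. These works concern the computation of an exact or approximate quantile. Here the delay may be far below the diameter, and the sensors do not try to agree on a threshold.

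The dependence of a team's performance on its communication graph was studied for load balancing by Papadimitriou and Yannakakis \cite{py} and by Irani and Rabani \cite{ir}. The difficulty of producing a fixed Hamming weight by local rules appears in sampling complexity \cite{kow}. A safety margin of order $\sqrt{k\log k}$ is familiar from threshold rules for prophet inequalities \cite{hks}. We know of no earlier matching bounds at finite delay for the model of \cite{zvcm}.

Our converse uses a change of measure in the spirit of the Chapman--Robbins bound \cite{cr}. The analysis of the rank rule uses Bahadur's representation of quantiles \cite{bahadur} and Finner's inequality \cite{finner}.

\subsection{Contributions}

Under the assumptions of Section~\ref{sec:model}, we prove the following.
\begin{itemize}
\item For every graph whose $t$-hop neighborhoods have at most $n^{2/3-\varepsilon}$ sensors, we find the optimal loss after $t$ rounds, including its leading constant (Theorem~\ref{thm:main}). The converse allows unlimited messages and common randomness.
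\item For nearly regular graphs in that range, we obtain a closed form with a phase transition. It gives the optimal number of rounds on tori of dimension at least two, under a linear delay penalty on the critical scale (Corollaries~\ref{cor:reg} and~\ref{cor:delay}).
\item When the distribution is unknown and the neighborhoods have almost equal sizes between $n^\varepsilon$ and $n^{2/3-\varepsilon}$, a rank rule is asymptotically optimal among robust schemes (Theorem~\ref{thm:rank}).
\item For larger neighborhoods of size $o(n)$, the formula still holds on tori, but it fails on nearly regular graphs whose neighborhoods have size at least $n^{2/3+\varepsilon}$ and overlap little (Theorem~\ref{thm:large}).
\end{itemize}

\section{Problem Formulation}\label{sec:model}

Sensor $i\in\{1,\dots,n\}$ observes $X_i$. The observations are i.i.d.\ with a symmetric, positive and continuous density $f_X$, and $\E X^4<\infty$. The capacity is $k=\lfloor\alpha n\rfloor$ for a fixed $\alpha\in(0,1)$.

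The sensors are the vertices of an undirected graph $\mathbb G$, which is known to the designer. Given a delay $t\ge0$, let $B_i$ be the set of sensors within distance $t$ of $i$, including $i$. Put
\[
m_i\triangleq|B_i|,\qquad m\triangleq\max_i m_i .
\]

\begin{definition}[Scheme with delay $t$]
A scheme consists of decisions $D_i\in\{0,1\}$, where $D_i$ is a measurable function of $(X_j)_{j\in B_i}$ and of common randomness independent of the observations. Sensor $i$ transmits $(i,X_i)$ when $D_i=1$.
\end{definition}

This covers every algorithm with $t$ rounds of local communication. Let $N\triangleq\sum_iD_i$. All packets are delivered if $N\le k$, and none otherwise. As in \cite[Sec.~IV]{zvcm}, the cost is
\begin{equation}\label{eq:cost}
\mathcal J\triangleq\frac1n\E\Big[\sum_iX_i^2-\one(N\le k)\sum_iX_i^2D_i\Big].
\end{equation}
Its least value $\mathcal J^L$ under full information is attained by sending the $k$ largest magnitudes.

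\begin{remark}
In \eqref{eq:cost}, an undelivered measurement is estimated by zero. This is the conditional mean whenever the decisions depend on the observations only through their magnitudes, as in all the schemes of \cite{zvcm}. We do not consider receivers that decode sign information from the pattern of transmissions.
\end{remark}

\begin{problem}
The loss of a scheme is $R\triangleq n(\mathcal J-\mathcal J^L)$. Determine $R^\star(\mathbb G,t)$, the infimum of $R$ over all schemes with delay $t$.
\end{problem}

Let $T_\alpha$ satisfy $\P(|X|\ge T_\alpha)=\alpha$, and define
\[
\tau\triangleq T_\alpha^2,\qquad \sigma^2\triangleq\alpha(1-\alpha),\qquad
\kappa\triangleq\frac{T_\alpha}{f_X(T_\alpha)},\qquad \gamma\triangleq\frac{\kappa\sigma^2}{2}.
\]

Limits are taken as $n\to\infty$, with $f_X$, $\alpha$ and $\varepsilon\in(0,1/6)$ fixed. The graph and the delay may depend on $n$ in any way. We write $a\sim b$ for $a=(1+o(1))b$, $\|\cdot\|$ for the Euclidean norm, and $c,C$ for positive constants independent of $n$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in any indices. By Cauchy--Schwarz, such failures contribute $n^{-\omega(1)}$ to the mean of any variable with polynomially bounded second moment.

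\section{Optimal decentralized scheme with local communication}

\subsection{The three sources of loss}

Let $U_i\triangleq2\int_{|X_i|}^\infty f_X(x)\,dx$, which is uniform on $(0,1)$. Then $X_i^2=v(U_i)$ for a decreasing function $v$ with $v(\alpha)=\tau$ and $v'(\alpha)=-\kappa$. Define
\[
\xi_i\triangleq\one(U_i\le\alpha)=\one(|X_i|\ge T_\alpha),\qquad e_i\triangleq D_i-\xi_i .
\]
Thus $e_i$ records a departure from the nominal threshold. To price these departures, put
\[
g(u)\triangleq|v(u)-\tau|,\qquad g_0\triangleq\min\{g,\alpha\tau/2\},\qquad
M\triangleq\sum_i\E\big[g_0(U_i)|e_i|\big].
\]
The next lemma splits the loss into idle slots, misallocation and collisions.

\begin{lemma}\label{lm:dec}
For all large $n$, every scheme satisfies
\begin{align}
R&\ge\tau\E(k-N)_++M+cn\P(N>k)-C,\label{eq:low}\\
R&\le\tau\E(k-N)_++\sum_i\E\big[g(U_i)|e_i|\big]+Cn\P(N>k)+C.\label{eq:up}
\end{align}
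\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:dec}.
\end{IEEEproof}

\subsection{The optimal trade-off}

For $x>0$, let
\begin{equation}\label{eq:psi}
\Psi(x)\triangleq\min_{a\in\mathbb R^n}\Big\{\gamma\sum_j\frac{a_j^2}{m_j}+x\Big(\sum_j(1-a_j)^2\Big)^{1/2}\Big\},
\end{equation}
and set
\[
\ell\triangleq\log\frac{n}{\Psi(1)},\qquad \chi\triangleq\tau\sigma\sqrt{2\ell},\qquad \Phi\triangleq\Psi(\chi).
\]
Here $a_j$ represents the fraction of the fluctuation of $\xi_j$ that is cancelled by the sensors that can see it. The first term of \eqref{eq:psi} is the misallocation that this causes. The second is the cost of a safety margin for the remaining fluctuation.

\begin{lemma}\label{lm:weights}
Let $m\le n^{2/3-\varepsilon}$. Let $\nu$ be the smallest number such that $\nu\ge\Phi/\log^2n$ and the weights $b_j\triangleq1/(m_j+\nu)$ satisfy $2\gamma\|b\|\le\chi$. Put $s_i^2\triangleq\sum_{j\in B_i}b_j^2$. For all large $n$,
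\begin{gather}
cn^{1/3+\varepsilon}\le\Psi(1)\le\Phi\le\chi\Psi(1)\le C\sqrt{n\log n},\qquad \tfrac12\log n\le\ell\le\log n,\label{eq:size}\\
\nu\le\Phi,\qquad \max_is_i\le n^{-\varepsilon},\qquad \sum_is_i^2=\sum_jm_jb_j^2\le\sum_jb_j\le\Phi/\gamma.\label{eq:loads}
\end{gather}
Moreover,
\[
\Phi_+\triangleq\gamma\sum_jm_jb_j^2+\chi\nu\|b\|\sim\Phi,\qquad
\Phi_-\triangleq\gamma\sum_j(2b_j-m_jb_j^2)\sim\Phi .
\]
\end{lemma}
\begin{IEEEproof}
Taking $a=0$ gives $\Psi(1)\le\sqrt n$. For any $a$, one of $\|a\|$ and $\|\one-a\|$ is at least $\sqrt n/2$, so $\Psi(1)\ge\min\{\gamma n/(4m),\sqrt n/2\}$. This gives \eqref{eq:size}.

The choice $a_j=m_jb_j$ shows that $\Phi\le\Phi_+$. For any $a$, we have $\chi\|\one-a\|\ge2\gamma\sum_jb_j(1-a_j)$ and $a_j^2/m_j-2a_jb_j\ge-m_jb_j^2$. Hence $\Phi\ge\Phi_-\ge\gamma\sum_jb_j$. Also,
\[
\Phi_+-\Phi_-=\nu\|b\|\,(\chi-2\gamma\|b\|).
\]
If $\nu=\Phi/\log^2n$, this is $O(\nu\chi^2)=o(\Phi)$. Otherwise it is zero, and then $\Phi=\Phi_+\ge\nu\chi^2/(2\gamma)\ge\nu$. Finally, $s_i^2\le m/\nu^2\le n^{-2\varepsilon}$.
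\end{IEEEproof}

We now describe the \emph{feedback scheme}. Offline, color the sensors with $q\triangleq\lceil\log n\rceil$ colors so as to minimize the number of equally colored pairs within distance $t$. Let $A_i$ be the set of members of $B_i$ whose color differs from that of $i$. Then $j\in A_i$ if and only if $i\in A_j$. Since recoloring one sensor cannot help, $|A_j|\ge(1-1/q)(m_j-1)$. Put
\[
\beta_j\triangleq\frac{(m_j-1)b_j}{|A_j|},\qquad
\Delta\triangleq\sigma(\nu+1)\|b\|\sqrt{2(\ell+\log\log n)}+\frac{\Phi}{\log n},
\]
with $\beta_j=0$ when $m_j=1$. Online, there are two steps.
\begin{enumerate}
\item \textbf{Local communication:} Each bit $\xi_j$ is forwarded for $t$ hops.
\item \textbf{Decision:} Sensor $i$ transmits if $U_i\le\alpha+\theta_i$, where
\begin{equation}\label{eq:theta}
\theta_i\triangleq-\frac\Delta n-\sum_{j\in A_i}\beta_j(\xi_j-\alpha).
\end{equation}
\end{enumerate}

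\begin{theorem}\label{thm:main}
For every sequence of graphs and delays with $m\le n^{2/3-\varepsilon}$,
\[
R^\star(\mathbb G,t)\sim\Phi ,
\]
and the feedback scheme has loss $(1+o(1))\Phi$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}
No regularity or connectivity is assumed. To leading order, the graph matters only through the numbers $m_j$, and nothing is gained by disclosing more than the bit $\xi_j$ to other sensors.

The converse biases the bits $\xi_j$ slightly upward. The bias is small enough that collisions remain rare, so the extra demand must be absorbed either by idle slots or by raised thresholds. A single sensor can barely detect the bias. It can therefore respond only by also responding to noise, which causes misallocation.
\end{remark}

\subsection{Phase transition and optimal delay}

Call $(\mathbb G,t)$ \emph{nearly regular} if $\min_im_i\sim m$. Define
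\[
\Lambda\triangleq\tau\sigma\sqrt{n\log n},\qquad
m_c\triangleq\frac{2\gamma n}{\Lambda}=\frac{\kappa\sigma}{\tau}\sqrt{\frac n{\log n}}.
\]

\begin{corollary}\label{cor:reg}
If $(\mathbb G,t)$ is nearly regular and $m\le n^{2/3-\varepsilon}$, then
\begin{equation}\label{eq:reg}
R^\star(\mathbb G,t)\sim
\begin{cases}
\Lambda\,\big(1-\frac{m}{2m_c}\big), & m\le m_c,\\
\gamma n/m, & m\ge m_c.
\end{cases}
\end{equation}
On any graph with $m=o(m_c)$, we have $R^\star(\mathbb G,t)\sim\Lambda$, and a common threshold without communication attains this.
\end{corollary}
\begin{IEEEproof}
By convexity and symmetry, $\Phi\sim\min_{0\le a\le1}\{\gamma a^2n/m+\chi\sqrt n(1-a)\}$. If $m\le\sqrt n$, then $\Psi(1)\ge c\sqrt n$, so $\chi\sqrt n\sim\Lambda$. If $m>\sqrt n$, the minimizer is $a=1$. This proves \eqref{eq:reg}. The last claim follows because \eqref{eq:psi} is monotone in each $m_j$, and the feedback scheme with $t=0$ is a common threshold.
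\end{IEEEproof}

In particular, the optimal common threshold of \cite{zvcm} has $\mathcal J-\mathcal J^L\sim\tau\sigma\sqrt{(\log n)/n}$. For standard Gaussian observations and $\alpha=0.1$, the constants are $\tau\sigma\approx0.81$, $\gamma\approx0.72$ and $\kappa\sigma/\tau\approx1.77$.

\begin{corollary}\label{cor:delay}
Let $\mathbb G$ be the nearest-neighbor torus of fixed dimension $d\ge2$ and side $n^{1/d}$. Put
\[
t_c\triangleq\tfrac12(d!\,m_c)^{1/d},\qquad p_d\triangleq\frac d{d+1}\Big(\frac2{d+1}\Big)^{1/d}.
\]
For a fixed $p>0$, let $t^\star$ minimize $R^\star(\mathbb G,t)+p\Lambda t/t_c$. Then $t^\star/t_c\to0$ if $p>p_d$, and $t^\star/t_c\to(d/(2p))^{1/(d+1)}>1$ if $p<p_d$.
\end{corollary}
\begin{IEEEproof}
Comparison with $t=0$ gives $t^\star=O(t_c)$. Since $m\sim(2t)^d/d!$ as $t\to\infty$ in this range, the objective divided by $\Lambda$ converges, locally uniformly in $u=t/t_c$, to
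\[
F(u)=pu+\begin{cases}1-u^d/2,&u\le1,\\ u^{-d}/2,&u\ge1.\end{cases}
\]
The ratio $(1-F(u)+pu)/u$ has maximum $p_d$, attained at $u^d=(d+1)/2$. So $0$ is the only minimizer when $p>p_d$, and is not a minimizer when $p<p_d$. Since $F$ is concave on $[0,1]$ and strictly convex on $[1,\infty)$, the minimizer in the latter case is the stated stationary point.
\end{IEEEproof}

Thus the optimal delay jumps as communication becomes cheaper. The sensors should either talk for a negligible time or talk for longer than $t_c$.

\section{Unknown distributions and large neighborhoods}

\subsection{Rank-based decentralized scheme}

Assume in this subsection that
\begin{equation}\label{eq:rankhyp}
n^\varepsilon\le m\le n^{2/3-\varepsilon},\qquad \min_im_i\ge m-m^{3/4}.
\end{equation}
Choose a coloring with $q$ colors for which $n_i\triangleq|A_i|=(1-1/q)m\,(1+O(m^{-1/4}))$ for all $i$. By Hoeffding's inequality, a uniformly random coloring has this property w.o.p. Let $\delta\triangleq1/(m\log n)$. Independently for each $i$, round $(\alpha-\delta)(n_i+1)$ to an adjacent integer $r_i$ without changing its mean.

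In the \emph{rank scheme}, sensor $i$ transmits if fewer than $r_i$ members of $A_i$ have a magnitude larger than its own. This rule does not use $f_X$.

\begin{definition}[Robust schemes]
A sequence of schemes is robust if its loss is $O(n/m)$ uniformly over all symmetric densities between $f_X/2$ and $2f_X$.
\end{definition}

\begin{theorem}\label{thm:rank}
Under \eqref{eq:rankhyp}, the rank scheme is robust, and its loss under $f_X$ is $(1+o(1))\gamma n/m$. Every robust sequence of schemes has loss at least $(1-o(1))\gamma n/m$ under $f_X$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rank}.
\end{IEEEproof}

\begin{remark}
Comparison with \eqref{eq:reg} gives $m_c$ a second meaning. Under \eqref{eq:rankhyp}, robustness is asymptotically free exactly when $m\ge(1-o(1))m_c$.
\end{remark}

\subsection{Neighborhoods beyond $n^{2/3}$}

Call two sets of sensors \emph{partners} if every member of one is within distance $t$ of every member of the other.

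\begin{definition}[Tileable graphs]
The pair $(\mathbb G,t)$ is tileable if the sensors can be partitioned into cells of size at least $m^{4/5}$ such that each cell is its own partner, and its partner cells contain $(1-o(1))m$ sensors in total, uniformly over the cells.
\end{definition}

A torus of fixed dimension with $t\to\infty$ and $m=o(n)$ is tileable, using boxes with sides of order $t^{9/10}$.

\begin{theorem}\label{thm:large}
Let $(\mathbb G,t)$ be nearly regular, with $n^{1/2+\varepsilon}\le m=o(n)$.
\begin{enumerate}
\item[(a)] $R^\star(\mathbb G,t)\ge(1-o(1))\gamma n/m$ and $R^\star(\mathbb G,4t)\le(1+o(1))\gamma n/m$.
\item[(b)] If $(\mathbb G,t)$ is tileable, then $R^\star(\mathbb G,t)\sim\gamma n/m$, and a scheme that never collides attains this.
\item[(c)] If $m\ge n^{2/3+\varepsilon}$ and $|B_i\cap B_j|\le mn^{-\varepsilon}$ for all $i\ne j$, then $R^\star(\mathbb G,t)/(n/m)\to\infty$.
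\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:large}.
\end{IEEEproof}

\begin{remark}
Fix $2/3<\beta<1$. With probability tending to one, an Erd\H{o}s--R\'enyi graph with edge probability $n^{\beta-1}$ and $t=1$ satisfies (c) for small $\varepsilon$. A torus with $m\sim n^\beta$ satisfies (b). Both have $\Phi\sim\gamma n/m$, so the exponent $2/3$ in Theorem~\ref{thm:main} cannot be increased.
\end{remark}

\section{Conclusions}

For capacity proportional to $n$, we have found the optimal trade-off between delay and estimation loss, to leading order, on every graph with neighborhoods of size at most $n^{2/3-\varepsilon}$. On regular neighborhoods, communication begins to matter at size of order $\sqrt{n/\log n}$. Past the critical size $m_c$, it also replaces knowledge of the distribution. Beyond $n^{2/3}$, the overlaps between neighborhoods matter as well as their sizes.

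We have not determined the order of the loss in case (c) of Theorem~\ref{thm:large}. The regime $k=o(n)$ and the effect of limiting the length of local messages also remain open.

\appendices

\section{Proof of Lemma~\ref{lm:dec}}\label{app:dec}

We first compute the cost of meeting a quota within a cell.

\begin{lemma}\label{lm:trim}
Let $\mathbb C$ be a set of at least $n^c$ sensors. Let $r$ be an integer-valued function of $\xi=(\xi_1,\dots,\xi_n)$ with $|r|\le|\mathbb C|/\log n$ w.o.p. Suppose that the $\sum_{j\in\mathbb C}\xi_j-r$ largest magnitudes in $\mathbb C$ are transmitted, this number being clipped to $[0,|\mathbb C|]$. Then
\[
\sum_{i\in\mathbb C}\E\big[g(U_i)|e_i|\big]\le(1+o(1))\frac{\kappa\,\E(r^2+|r|)}{2|\mathbb C|}+n^{-\omega(1)}.
\]
\end{lemma}
\begin{IEEEproof}
Condition on $\xi$. W.o.p., the bound on $r$ holds and $n'\triangleq\sum_{j\in\mathbb C}\xi_j\sim\alpha|\mathbb C|$. If $r>0$, the sensors with $e_i\ne0$ correspond to the $r$ points nearest to $\alpha$ among $n'$ independent uniform points of $(0,\alpha)$. Their distances to $\alpha$ have expected sum $\alpha r(r+1)/(2(n'+1))$. W.o.p.\ all these distances are at most $2/\log n$, and in that range $g(u)\sim\kappa|u-\alpha|$. The case $r<0$ is the same, with the interval $(\alpha,1)$.
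\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lm:dec}]
Let
\[
\Gamma\triangleq\tau k+\sum_i(X_i^2-\tau)_+-\one(N\le k)\sum_iX_i^2D_i .
\]
Then $R$ equals $\E\Gamma$ minus the same expectation for the top-$k$ scheme. When $N\le k$,
\[
\Gamma=\tau(k-N)+\sum_ig(U_i)|e_i|.
\]
For the top-$k$ scheme, Lemma~\ref{lm:trim} with $r=\sum_j\xi_j-k$ therefore gives $0\le\E\Gamma\le C$. So for any scheme, $\E\Gamma-C\le R\le\E\Gamma$.

When $N>k$, we have $\Gamma\ge\tau k\ge\sum_ig_0(U_i)+\alpha\tau n/4$, which proves \eqref{eq:low}. On the same event, $\Gamma\le Cn+(\sum_iX_i^2-2n\E X^2)_+$. The last term has mean at most $\Var(\sum_iX_i^2)/(4n\E X^2)\le C$, which proves \eqref{eq:up}.
\end{IEEEproof}

We record some consequences. Let $Z_i\triangleq(\alpha-U_i)/\alpha$ if $\xi_i=1$, and $Z_i\triangleq(U_i-\alpha)/(1-\alpha)$ otherwise. Then $Z_i$ is uniform on $(0,1)$ and independent of $\xi_i$. The pair $(\xi_i,Z_i)$ determines $U_i$, and $g_0(U_i)\ge cZ_i$. Using \eqref{eq:low}, and $\E|e_i|\le z+\E[Z_i|e_i|]/z$ for every $z>0$, we obtain
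\begin{equation}\label{eq:apriori}
\E|N-k|+\sum_i\E\big[Z_i|e_i|\big]\le C(R+1),\qquad \sum_i\E|e_i|\le C\sqrt{n(R+1)}.
\end{equation}
The signs of the observations are independent of their magnitudes. From now on we count them as part of the common randomness.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Achievability}

\begin{lemma}\label{lm:round}
Color the sensors with $q$ colors. Suppose that $D_i=\one(U_i\le\alpha+\theta_i)$, where $\theta_i$ depends only on the common randomness and on those $U_j$ whose color differs from that of $i$. Suppose that $|\theta_i|\le w_i$ w.o.p., for numbers $w_i$ with $\max_iw_i\to0$. Then
\begin{gather*}
\Big|N-\sum_i(\xi_i+\theta_i)\Big|\le\Big(1+\big(\textstyle\sum_iw_i\big)^{1/2}\Big)\log^4n\quad\text{w.o.p.},\\
\sum_i\E\big[g(U_i)|e_i|\big]\le(1+o(1))\frac\kappa2\sum_i\E\theta_i^2+o(1).
\end{gather*}
\end{lemma}
\begin{IEEEproof}
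Fix a color, and condition on everything except the $U_i$ of that color. W.o.p., $|\theta_i|\le w_i$ throughout the class. Its variables $e_i$ are then independent and bounded by $1$, with means $\theta_i$ and variances at most $w_i$. By Bernstein's inequality, their centered sum is at most $(1+(\sum_iw_i)^{1/2})\log^2n$ in absolute value w.o.p. Summing over the colors proves the first claim. The conditional mean of $g(U_i)|e_i|$ is $|\int_\alpha^{\alpha+\theta_i}g|=(1+o(1))\kappa\theta_i^2/2$, which proves the second.
\end{IEEEproof}

For the feedback scheme, $\beta_j\le(1+o(1))b_j$ and $1-|A_j|\beta_j=(\nu+1)b_j$. Hence
\[
\sum_i(\xi_i+\theta_i)=\alpha n-\Delta+S,\qquad S\triangleq(\nu+1)\sum_jb_j(\xi_j-\alpha).
\]
Lemma~\ref{lm:weights} gives
\[
\tau\Delta=\chi\nu\|b\|+o(\Phi)=O(\Phi),\qquad \sqrt{\Var S}=\sigma(\nu+1)\|b\|=o(\Phi).
\]
By Hoeffding's inequality, Lemma~\ref{lm:round} applies with $w_i=\Delta/n+s_i\log n$. By \eqref{eq:loads}, $\sum_iw_i\le C\sqrt{n\Phi}\log n$. Since $\Phi\ge cn^{1/3+\varepsilon}$, we conclude that
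\[
N=\alpha n-\Delta+S+o(\Phi/\log n)\quad\text{w.o.p.}
\]
In particular, $\tau\E(k-N)_+\le\chi\nu\|b\|+o(\Phi)$.

The summands of $S$ are bounded by $1$. With $u=\ell+\log\log n$, Bernstein's inequality gives $\P(S>\sqrt{2u\Var S}+u)\le e^{-u}$. Since $\Delta=\sqrt{2u\Var S}+\Phi/\log n$,
\[
n\P(N>k)\le ne^{-u}+o(1)=\Psi(1)/\log n+o(1)=o(\Phi).
\]
Finally,
\[
\frac\kappa2\sum_i\E\theta_i^2=\frac{\kappa\Delta^2}{2n}+\gamma\sum_j|A_j|\beta_j^2\le\gamma\sum_jm_jb_j^2+o(\Phi).
\]
By \eqref{eq:up}, $R\le\Phi_++o(\Phi)=(1+o(1))\Phi$.

\subsection{The cost of responding to a bias}

The next lemma applies to every scheme. Take weights $w_j\ge0$, a set $\mathbb L$ of sensors and a number $0<\lambda\le\tau$. Put $h_j\triangleq2\gamma w_j/\lambda$ for $j\in\mathbb L$, and $h_j\triangleq0$ otherwise. Let $\P_h$ be the law under which the bits $\xi_j$ are independent with means $\alpha+h_j$, while the $Z_j$ and the common randomness are unchanged. For a set $B$ of sensors, define
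\[
L_B\triangleq\prod_{j\in B}\Big(1+\frac{h_j(\xi_j-\alpha)}{\sigma^2}\Big),\qquad
H_B\triangleq\kappa\sum_{j\in B\setminus\mathbb L}w_j(\xi_j-\alpha).
\]
We omit the subscript when $B$ contains all sensors. Thus $L=d\P_h/d\P$.

\begin{lemma}\label{lm:price}
If $\sum_{j\in B_i}(w_j^2+h_j^2)\le n^{-c}$ for all $i$, then
\[
M+\lambda(\E_hN-\E N)+\E[HN]\ge2\gamma\sum_jw_j-(1+o(1))\gamma\sum_jm_jw_j^2-C\|w\|\Big(\sum_i\E|e_i|\Big)^{1/2}-o(1).
\]
\end{lemma}
\begin{IEEEproof}
Put $y_B\triangleq\lambda(L_B-1)+H_B$ and $y\triangleq\lambda(L-1)+H$. The left side is $M+\E[yN]$. For every $j$ we have $\E[y\xi_j]=2\gamma w_j$. Since $e_i$ depends only on $B_i$ and the common randomness, $\E[ye_i]=\E[y_{B_i}e_i]$.

Let $y_i\triangleq y_{B_i\setminus\{i\}}$. Then $\E(y_{B_i}-y_i)^2\le Cw_i^2$. By Cauchy--Schwarz, replacing every $y_{B_i}$ by $y_i$ changes the sum by at most $C\|w\|(\sum_i\E|e_i|)^{1/2}$.

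Now $y_i$ is independent of $U_i$. Also, $e_i\in\{-1,0\}$ when $U_i\le\alpha$, and $e_i\in\{0,1\}$ otherwise. Minimizing pointwise over $e_i$ gives
\[
\E\big[g_0(U_i)|e_i|+y_ie_i\big]\ge-\E\int_I\big(|y_i|-g_0(u)\big)_+\,du,
\]
where $I=(0,\alpha)$ if $y_i>0$, and $I=(\alpha,1)$ otherwise. The integral is at most $|y_i|$, and it equals $(1+o(1))y_i^2/(2\kappa)$ as $y_i\to0$.

For $B\subseteq B_i$, we have $\log L_B=\sum_{j\in B}h_j(\xi_j-\alpha)/\sigma^2+O(n^{-c})$. Hoeffding's inequality therefore shows that
\begin{equation}\label{eq:Lsmall}
|L_B-1|+|H_B|\le n^{-c/4}\quad\text{w.o.p.}
\end{equation}
So $y_i=o(1)$ w.o.p. Moreover,
\[
\E y_i^2\le\lambda^2\Big(\prod_{j\in B_i}\big(1+h_j^2/\sigma^2\big)-1\Big)+\kappa^2\sigma^2\sum_{j\in B_i\setminus\mathbb L}w_j^2
=(1+o(1))\kappa^2\sigma^2\sum_{j\in B_i}w_j^2 .
\]
Divide by $2\kappa$ and sum over $i$, noting that $j$ belongs to exactly $m_j$ of the sets $B_i$.
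\end{IEEEproof}

\subsection{Converse}

It suffices to consider schemes with $R\le2\Phi$. Fix $\eta\in(0,1)$ and put $\mu\triangleq\Phi n^{\eta^2/4}$. Apply Lemma~\ref{lm:price} with
\[
w=(1-\eta)b,\qquad\lambda=\tau,\qquad\mathbb L=\{j:m_j\le\mu\}.
\]
Its hypothesis holds by \eqref{eq:loads}. By \eqref{eq:apriori}, the term containing $\|w\|$ is $O(\sqrt{\log n}\,(n\Phi)^{1/4})=o(\Phi)$.

Next, $\sum_{j\notin\mathbb L}b_j^2\le\sum_jb_j/\mu\le Cn^{-\eta^2/4}$, so $H=o(1)$ w.o.p. Hence $\E[HN]=\E[H(N-k)]=o(\Phi)$, again by \eqref{eq:apriori}. The lemma now gives
\[
M+\tau(\E_hN-\E N)\ge(1-\eta)\Phi_--o(\Phi).
\]
We will show that
\begin{equation}\label{eq:goal}
\E_hN-\E N\le\E(k-N)_++o(\Phi).
\end{equation}
Then \eqref{eq:low} gives $R\ge(1-\eta-o(1))\Phi$, and the theorem follows because $\eta$ is arbitrary.

We may assume that $\mathbb L$ is nonempty. Let $\mathcal F$ be generated by the common randomness, all the $Z_i$, and the bits $\xi_j$ with $j\notin\mathbb L$. These have the same law under $\P$ and $\P_h$. Given $\mathcal F$, draw the remaining bits twice, independently, once under each law. Call the resulting numbers of transmissions $N$ and $N'$. When $N'\le k$, we have $N'-N\le(k-N)_+$. Therefore
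\begin{equation}\label{eq:couple}
\E_hN-\E N\le\E(k-N)_++\big(\E(N'-N)^2\big)^{1/2}\,\P_h(N>k)^{1/2}.
\end{equation}

\emph{Step 1: collisions remain rare.} By \eqref{eq:low} and \eqref{eq:size}, $\P(N>k)\le C\Phi/n\le e^{-(1+o(1))\ell}$. Also, $\|h\|^2\le2(1-\eta)^2\sigma^2\ell$ and $\max_jh_j\to0$. For $p=1/(1-\eta)$, a Taylor expansion of each factor of $\E L^p$ gives
\[
\frac1p\log\E L^p=(1+o(1))\frac{(p-1)\|h\|^2}{2\sigma^2}\le\big(\eta(1-\eta)+o(1)\big)\ell .
\]
By H\"older's inequality,
\begin{equation}\label{eq:rare}
\P_h(N>k)\le(\E L^p)^{1/p}\,\P(N>k)^\eta\le e^{-(\eta^2+o(1))\ell}\le n^{-\eta^2/2+o(1)}.
\end{equation}

\emph{Step 2: the two counts are close.} Define
\[
z_i\triangleq\max\{Z_i,1/\mu\},\qquad K\triangleq\max_{j\in\mathbb L}\sum_{i\in B_j}\frac1{z_i},\qquad V\triangleq\sum_iz_i|e_i| .
\]
For $j\in\mathbb L$, the sum $\sum_{i\in B_j}1/(\mu z_i)$ has independent terms in $[0,1]$ and mean at most $1+\log\mu$. By Chernoff's bound, $K\le\mu\log^2n$ w.o.p. By \eqref{eq:apriori} and \eqref{eq:size},
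\[
\E V\le C\Phi+n/\mu^2\le C\Phi .
\]
By \eqref{eq:Lsmall}, we also have $\E_hV=\sum_i\E[L_{B_i}z_i|e_i|]\le2\E V+o(1)\le C\Phi$.

Given $\mathcal F$, expand $e_i$ in the orthonormal basis of products of the standardized bits of $\mathbb L$. Write $\hat e_i(A)$ for the coefficient of $A\subseteq\mathbb L$. If $j\in A$, then $\hat e_i(A)=0$ unless $i\in B_j$. So for nonempty $A$, Cauchy--Schwarz gives
\[
\Big(\sum_i\hat e_i(A)\Big)^2\le K\sum_iz_i\hat e_i(A)^2 .
\]
Summing over $A$ and using $e_i^2=|e_i|$, we obtain
\[
\Var(N\mid\mathcal F)\le2|\mathbb L|+2K\,\E[V\mid\mathcal F].
\]
The same argument applies under $\P_h$. For the conditional means, Cauchy--Schwarz gives
\begin{align*}
\big|\E_h[N\mid\mathcal F]-\E[N\mid\mathcal F]\big|
&\le\sum_jh_j+\sum_i\big|\E[e_i(L_{B_i}-1)\mid\mathcal F]\big|\\
&\le\sum_jh_j+C\sum_i\big(z_i\E[|e_i|\mid\mathcal F]\big)^{1/2}\Big(\frac1{z_i}\sum_{j\in B_i}h_j^2\Big)^{1/2}\\
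&\le\sum_jh_j+C\|h\|\big(K\,\E[V\mid\mathcal F]\big)^{1/2}.
\end{align*}
By \eqref{eq:loads}, $\sum_jh_j\le C\Phi$ and $|\mathbb L|\le(\mu+\nu)\sum_jb_j\le C\mu\Phi$. On the exceptional event $K>\mu\log^2n$, use $|N'-N|\le n$. Altogether,
\[
\E(N'-N)^2\le C\mu\Phi\log^3n=\Phi^2n^{\eta^2/4+o(1)}.
\]
Together with \eqref{eq:rare}, this bounds the last term of \eqref{eq:couple} by $\Phi n^{-\eta^2/8+o(1)}$. This proves \eqref{eq:goal}. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

\subsection{Achievability}

The rank scheme has the form in Lemma~\ref{lm:round}, where $\alpha+\theta_i$ is the $r_i$-th smallest of $(U_j)_{j\in A_i}$. The moments of uniform order statistics give $\E\theta_i=-\delta$ and $\E\theta_i^2\sim\sigma^2/m$. By Hoeffding's inequality, $|\theta_i|\le w\triangleq m^{-1/2}\log n$ w.o.p.

Let $F_i$ be the empirical distribution function of $(U_j)_{j\in A_i}$. Bernstein's inequality on a grid of mesh $1/m$, and monotonicity between grid points, give
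\[
\sup_{|u-\alpha|\le w}|F_i(u)-F_i(\alpha)-(u-\alpha)|\le Cm^{-3/4}\log^{3/2}n\quad\text{w.o.p.}
\]
Since $F_i(\alpha+\theta_i)=r_i/n_i=\alpha+O(1/m)$, the remainder $\rho_i\triangleq\theta_i+F_i(\alpha)-\alpha$ satisfies $|\rho_i|\le\bar\rho\triangleq m^{-3/4}\log^2n$ w.o.p. Its mean is $-\delta$, so
\[
\sum_i(\xi_i+\theta_i)=\alpha n-n\delta+\sum_j\Big(1-\sum_{i\in A_j}\frac1{n_i}\Big)(\xi_j-\alpha)+\sum_i(\rho_i-\E\rho_i).
\]
The coefficients in the first sum on the right are $O(m^{-1/4})$. That sum is thus $O(\sqrt n\,m^{-1/4}\log n)$ w.o.p.

For the second sum, clip each $\rho_i$ to $[-\bar\rho,\bar\rho]$, which has a negligible effect. Finner's inequality \cite{finner} states that $\E\prod_i\phi_i\le\prod_i(\E\phi_i^m)^{1/m}$ whenever the $\phi_i$ are nonnegative functions of independent variables, each of which enters at most $m$ of the functions. With Hoeffding's lemma, it gives
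\[
\E\exp\Big(s\sum_i(\rho_i-\E\rho_i)\Big)\le\exp(s^2nm\bar\rho^2/2),\qquad s\in\mathbb R .
\]
So the second sum is $O(\sqrt n\,m^{-1/4}\log^3n)$ w.o.p. Lemma~\ref{lm:round} now yields
\[
N=\alpha n-n\delta+O(\sqrt n\,m^{-1/4}\log^5n)\quad\text{w.o.p.}
\]
The error is $o(n\delta)$ because $m\le n^{2/3-\varepsilon}$. Hence $k-2n\delta\le N\le k$ w.o.p. By \eqref{eq:up} and Lemma~\ref{lm:round}, $R\le(1+o(1))\gamma n/m$.

The joint law of the $U_i$ and $D_i$ does not depend on the density. For symmetric densities between $f_X/2$ and $2f_X$, the corresponding functions $g$ satisfy $g(u)\le C|u-\alpha|$ near $\alpha$ and have bounded second moments, uniformly. The constants in \eqref{eq:up} are also uniform. The same argument therefore proves robustness.

\subsection{Converse}

For any realization, the excess squared error over top-$k$ selection is at least $c|N-k|$ times the $k$-th largest value of $X_i^2$. Under any density at most $2f_X$, that value exceeds a fixed positive constant w.o.p. So a robust scheme has mean number of transmissions $k+O(n/m)$, uniformly over the densities in the definition.

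Apply Lemma~\ref{lm:price} with $w_j=1/m$, $\lambda=2\gamma m^{-1/4}$, and $\mathbb L$ the set of all sensors. Then $h_j=m^{-3/4}$ and $H=0$. Under $\P_h$, the observations are i.i.d.\ with a symmetric density between $f_X/2$ and $2f_X$. Hence $\lambda(\E_hN-\E N)=o(n/m)$. By \eqref{eq:apriori}, $\sum_i\E|e_i|=o(n)$, so the term containing $\|w\|=\sqrt n/m$ is also $o(n/m)$. Thus $M\ge(1-o(1))\gamma n/m$, and \eqref{eq:low} completes the proof. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:large}}\label{app:large}

For any partition into cells, choose integer quotas $k_{\mathbb C}$ with sum $k$ and $|k_{\mathbb C}-\alpha|\mathbb C||\le1$. They are obtained by rounding down the cumulative sums of $\alpha|\mathbb C|$.

\subsection{Proof of (a)}

For the lower bound, we may assume $R\le\gamma n/m$. Apply Lemma~\ref{lm:price} with $w_j=1/m$ and $\mathbb L=\emptyset$. Since $\|w\|\le n^{-\varepsilon}$, we have $H=o(1)$ w.o.p. By \eqref{eq:apriori}, both $\E[HN]=\E[H(N-k)]$ and the term containing $\|w\|$ are $o(n/m)$. So $M\ge(1-o(1))\gamma n/m$, and \eqref{eq:low} applies.

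For the upper bound, take a maximal set of centers with pairwise distances greater than $2t$, and assign each sensor to a nearest center. Each cell has diameter at most $4t$ in $\mathbb G$ and contains the $t$-hop neighborhood of its center. There are thus at most $(1+o(1))n/m$ cells. Let each cell transmit its $k_{\mathbb C}$ largest magnitudes. Then $N=k$, and by Lemma~\ref{lm:trim} each cell contributes at most $\gamma+o(1)$ to \eqref{eq:up}. \hfill\IEEEQED

\subsection{Proof of (b)}

Let $m_{\mathbb C}\sim m$ be the total size of the partners of a cell $\mathbb C$. Since $m_{\mathbb C}\le m$, there are at most $m^{1/5}$ partners. The excess of $\mathbb C$ is $S_{\mathbb C}\triangleq\sum_{j\in\mathbb C}\xi_j-k_{\mathbb C}$. By a fixed rule, split it into integer shares among the partners, with the share of $\mathbb C'$ within $1$ of $S_{\mathbb C}|\mathbb C'|/m_{\mathbb C}$.

Let $r_{\mathbb C'}$ be the total that $\mathbb C'$ receives. All its members can compute this number. The cell transmits its $\sum_{j\in\mathbb C'}\xi_j-r_{\mathbb C'}$ largest magnitudes, clipped as in Lemma~\ref{lm:trim}. Without clipping, these numbers sum to exactly $k$. Summing over the partners $\mathbb C$ of $\mathbb C'$,
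\[
r_{\mathbb C'}=|\mathbb C'|\sum_{\mathbb C}\frac1{m_{\mathbb C}}\sum_{j\in\mathbb C}(\xi_j-\alpha)+O(m^{1/5}).
\]
The first term has variance $(1+o(1))\sigma^2|\mathbb C'|^2/m\ge cm^{3/5}$. Hence $\E(r_{\mathbb C'}^2+|r_{\mathbb C'}|)\sim\sigma^2|\mathbb C'|^2/m$. W.o.p., $|r_{\mathbb C'}|\le|\mathbb C'|/\log n$ and no clipping occurs. By Lemma~\ref{lm:trim}, the cell contributes at most $(1+o(1))\gamma|\mathbb C'|/m$ to \eqref{eq:up}. The total is $(1+o(1))\gamma n/m$.

To exclude collisions altogether, change the splitting rule so that a cell with $|S_{\mathbb C}|>|\mathbb C|/\log n$ keeps its entire excess. W.o.p.\ this changes nothing. Under the new rule, the number assigned to each cell $\mathbb C'$ is always $k_{\mathbb C'}+O(|\mathbb C'|/\log n)$. So for large $n$ clipping never occurs, and $N=k$ always. \hfill\IEEEQED

\subsection{Proof of (c)}

Suppose that $R\le Cn/m$ along a subsequence. We construct a test function whose correlation with $N-k$ contradicts \eqref{eq:apriori}. Put
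\[
\zeta_j\triangleq\frac{\xi_j-\alpha}\sigma,\qquad Y_i\triangleq\frac1{\sqrt{m_i-1}}\sum_{j\in B_i\setminus\{i\}}\zeta_j .
\]

\emph{Step 1: sensors near the threshold must respond.} We have
\[
\E\Big[(N-k)\sum_j\zeta_j\Big]=n\sigma+\sum_i\E[e_i\zeta_i]+\sum_i\sqrt{m_i-1}\,\E[e_iY_i].
\]
Since $|\sum_j\zeta_j|\le\sqrt n\log n$ w.o.p., \eqref{eq:apriori} shows that the left side and the first sum on the right are $o(n)$. The last sum is therefore $-(\sigma+o(1))n$.

For a constant $K$, let $W_i\triangleq\one(Z_i\le K/\sqrt m)$. Use the inequality
\[
|e_iY_i|\le\sqrt{m/K}\,Z_i|e_i|+\big(|Y_i|-\sqrt{m/K}\,Z_i\big)_+ .
\]
The integral of the last term over $Z_i>K/\sqrt m$ is at most $\sqrt{K/m}\,(|Y_i|-\sqrt K)_+^2\le Y_i^4/\sqrt{Km}$. With \eqref{eq:apriori}, this gives
\[
\sum_i\E\big[|e_iY_i|(1-W_i)\big]\le Cn/\sqrt{Km},
\]
where $C$ does not depend on $K$. Also, $\E[\xi_iW_iY_i]=0$, $\E|W_iY_i|\le K/\sqrt m$ and $m_i\sim m$. Fixing $K$ large enough, we obtain, for large $n$,
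\begin{equation}\label{eq:respond}
\sum_i\E[D_iW_iY_i]\le-\frac{\sigma n}{2\sqrt m}.
\end{equation}

\emph{Step 2: replace $Y_i$ by a function that other sensors cannot predict.} Fix an even integer $p\ge2/\varepsilon$ and an integer $r\ge2p/\varepsilon$. Let $Y$ be standard Gaussian, and let $\mathrm{He}_s$ be the monic Hermite polynomials. A bounded function of $Y$ that is orthogonal to $\mathrm{He}_s(Y)$ for all $s\ge r$ is a polynomial. It is therefore constant, and so orthogonal to $Y$. By the Hahn--Banach theorem in $L^1$, there is a finite combination with
\[
\E\Big|Y-\sum_{s\ge r}c_s\mathrm{He}_s(Y)\Big|<\frac\sigma{4K}.
\]
Define $P_i\triangleq\sum_{s\ge r}c_sQ_{i,s}$, where
\[
Q_{i,s}\triangleq\frac{s!}{(m_i-1)^{s/2}}\sum_{A\subseteq B_i\setminus\{i\},\,|A|=s}\ \prod_{j\in A}\zeta_j .
\]
By Newton's identities, $Q_{i,s}$ is a fixed polynomial in the power sums of the variables $\zeta_j/\sqrt{m_i-1}$. These power sums have bounded moments of every order. They converge jointly in law to $(Y,1,0,0,\dots)$, where the polynomial equals $\mathrm{He}_s(Y)$. So $P_i$ has bounded moments of every order, and $\E|Y_i-P_i|\le\sigma/(4K)$ for large $n$. Since $W_i$ is independent of $\xi$, \eqref{eq:respond} gives
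\begin{equation}\label{eq:diag}
\sum_i\E[D_iW_iP_i]\le-\frac{\sigma n}{4\sqrt m}.
\end{equation}
Let $B$ be a union of at most $p$ sets $B_j$ with $j\ne i$. By orthonormality of the products of the $\zeta_j$,
\begin{equation}\label{eq:hidden}
\E\Big[\E\big[P_i\mid(\xi_j)_{j\in B}\big]^2\Big]\le C\Big(\frac{|B\cap B_i|}{m_i-1}\Big)^r\le Cn^{-2p}.
\end{equation}

\emph{Step 3: the responses cannot cancel.} Let $\varphi\triangleq\sum_iW_iP_i$, which has mean zero. By \eqref{eq:hidden}, $|\E[D_jW_iP_i]|\le Cn^{-p}$ for $j\ne i$. With \eqref{eq:diag}, this gives
\[
|\E[(N-k)\varphi]|\ge cn/\sqrt m .
\]
Now expand $\E\varphi^p$. A term in which some index occurs exactly once is $O(n^{-p})$, by \eqref{eq:hidden} and Cauchy--Schwarz. Every other term has $u\le p/2$ distinct indices and is $O(m^{-u/2})$, because the $W_i$ are independent of each other and of $\xi$. Hence $\E\varphi^p\le C(n/\sqrt m)^{p/2}$.

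Finally, apply H\"older's inequality with $|N-k|\le n$ and $\E|N-k|\le Cn/m$:
\[
\frac{cn}{\sqrt m}\le n^{1/p}\big(\E|N-k|\big)^{1-1/p}(\E\varphi^p)^{1/p}\le Cn^{1/p}\,\frac nm\Big(\frac n{\sqrt m}\Big)^{1/2}.
\]
This says that $m^{3/4}\le Cn^{1/2+1/p}\le Cn^{1/2+\varepsilon/2}$, which contradicts $m\ge n^{2/3+\varepsilon}$. \hfill\IEEEQED

\end{document}
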